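# FREEZING THE GRADIENT

Claude

*Autonomous unpublished manuscript*

**A short proof of the Burke–Moré identification theorem for polyhedral sets**

## ABSTRACT

Finite identification theorems explain why an algorithm for a linearly constrained problem eventually works on a single face of the feasible set. Burke and Moré proved such a theorem for a continuously differentiable function on a polyhedron, with no assumption of nondegeneracy or linear independence. Along a feasible sequence converging to a stationary point, the projected gradient tends to zero exactly when all but finitely many terms lie in the face exposed by the limiting negative gradient. We give a short, self-contained proof. If the gradient is frozen at its limit, the projected gradient changes by an amount that tends to zero, and it then takes only finitely many values. Both implications follow at once, without normal cones, the Moreau decomposition, or facial geometry.

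## 1 Introduction

The local analysis of algorithms for the problem

$$\min\{f(x) : x \in \Omega\} \tag{1.1}$$

often begins by showing that certain constraints hold with equality at all late iterates. We consider a continuously differentiable $f$ and a nonempty polyhedral set

$$\Omega = \{x \in \mathbb{R}^n : \langle c_j, x\rangle \ge \delta_j,\ 1 \le j \le m\}. \tag{1.2}$$

The vectors $c_j$, the scalars $\delta_j$, and the inner product are arbitrary.

Early identification results, such as those of Calamai and Moré [4] and Burke and Moré [2], require a nondegenerate limit. Burke and Moré [3, Theorem 4.2] later removed this requirement. Write $P_{T(x)}$ for the projection onto the tangent cone at $x$, and $E(d)$ for the set of maximizers of $\langle d,\cdot\rangle$ over $\Omega$. Their theorem says that, for a sequence $\{x_k\}$ in $\Omega$ converging to a stationary point $x^*$, the condition

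$$\lim_{k\to\infty} P_{T(x_k)}[-\nabla f(x_k)] = 0 \tag{1.3}$$

is equivalent to

$$x_k \in E[-\nabla f(x^*)] \quad \text{for all sufficiently large } k. \tag{1.4}$$

The proof in [3] covers $\mathbb{R}^n$ by sums of faces and their normal cones. It deduces from this covering a stability property of exposed faces, and connects that property to (1.3) through the Moreau decomposition. Drusvyatskiy and Lewis [5, Examples 2.10 and 4.3] obtain the stability property more quickly, from the fact that the graph of the normal cone map is a finite union of polyhedra. Related polyhedral results appear in Robinson [8], and Lewis and Wright [7] base identification on finite decompositions of subdifferential graphs into closed sets.

Our proof works directly with the vector in (1.3). We compare it with

$$P_{T(x_k)}[-\nabla f(x^*)],$$

in which the cone moves and the gradient is frozen. The difference between the two vectors tends to zero. The frozen vector ranges over a finite set, so it tends to zero only by being eventually zero, and that is statement (1.4).

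Section 2 derives the facts needed for this argument from the definitions. Section 3 proves the theorem and compares the proof with the shortest normal cone argument known to us. Section 4, which is not needed for the theorem, turns the proof into a test at a single point. The use of finiteness is common to all the proofs just mentioned, and we claim no credit for it. Our contribution is the direct comparison, which makes the passage to normal cones and the separate proof of the converse unnecessary.

## 2 Tangent Cones

We need two standard properties of the projection $P_K$ onto a nonempty closed convex set $K$. First, a point $p \in K$ equals $P_K(d)$ if and only if

$$\langle d - p, v - p\rangle \le 0, \qquad v \in K, \tag{2.1}$$

as one sees by expanding $\|d - p - t(v-p)\|^2$ for $0 \le t \le 1$. Second,

$$\|P_K(u) - P_K(d)\| \le \|u - d\|. \tag{2.2}$$

Indeed, if $p = P_K(u)$ and $q = P_K(d)$, then adding the inequalities $\langle u-p, q-p\rangle \le 0$ and $\langle d-q, p-q\rangle \le 0$ gives $\|p-q\|^2 \le \langle u-d, p-q\rangle$, and the Cauchy–Schwarz inequality applies.

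Our terminology is that of [3]. A vector $v$ is a *feasible direction* at $x \in \Omega$ if $x + \alpha v \in \Omega$ for all small $\alpha > 0$. By convexity, these directions are the positive multiples of the vectors $y - x$ with $y \in \Omega$. The *tangent cone* $T(x)$ is the closure of the set of feasible directions. The *active set* at $x$ and the *face exposed* by $d$ are

$$\mathcal{A}(x) = \{j : \langle c_j, x\rangle = \delta_j\}, \qquad E(d) = \arg\max\{\langle d, y\rangle : y \in \Omega\},$$

where we allow $E(d)$ to be empty. A point $x^* \in \Omega$ is *stationary* if $\langle \nabla f(x^*), y - x^*\rangle \ge 0$ for all $y \in \Omega$.

**Lemma 2.1** *Let $\Omega$ be the polyhedron* (1.2), *and fix $d \in \mathbb{R}^n$. The map $x \mapsto P_{T(x)}(d)$ takes finitely many values on $\Omega$, and its set of zeros is $E(d)$.*

**Proof.** A sufficiently short step from $x$ cannot violate an inactive constraint, so the feasible directions at $x$ form the cone

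$$\{v : \langle c_j, v\rangle \ge 0,\ j \in \mathcal{A}(x)\}.$$

This cone is closed and hence equals $T(x)$. There are at most $2^m$ active sets, which proves the first claim.

By (2.1) with $p = 0$, we have $P_{T(x)}(d) = 0$ if and only if $\langle d, v\rangle \le 0$ for every feasible direction $v$. This means that $\langle d, y - x\rangle \le 0$ for all $y \in \Omega$, that is, $x \in E(d)$. ■

## 3 Identifying Faces

We can now prove the theorem of Burke and Moré under its original hypotheses.

**Theorem 3.1** *Suppose that $\Omega$ is polyhedral, that $f : \mathbb{R}^n \to \mathbb{R}$ is continuously differentiable on $\Omega$, and that the points $x_k \in \Omega$ converge to a stationary point $x^*$ of* (1.1). *Then* (1.3) *and* (1.4) *are equivalent.*

**Proof.** Set

$$p_k = P_{T(x_k)}[-\nabla f(x_k)], \qquad q_k = P_{T(x_k)}[-\nabla f(x^*)].$$

By (2.2), $\|p_k - q_k\| \le \|\nabla f(x_k) - \nabla f(x^*)\| \to 0$. By Lemma 2.1, the vectors $q_k$ lie in a finite set, and $q_k = 0$ exactly when $x_k \in E[-\nabla f(x^*)]$. Therefore

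$$p_k \to 0 \iff q_k \to 0 \iff q_k = 0 \text{ for all large } k \iff (1.4). \qquad ■$$

The proof uses only the convergence of the vectors being projected. It thus shows that if $\{x_k\}$ is any sequence in the polyhedron $\Omega$ and $u_k \to d$, then $P_{T(x_k)}(u_k) \to 0$ if and only if $x_k \in E(d)$ for all large $k$. The iterates need not converge, and the $u_k$ need not come from exact gradients.

To see what has been saved, consider the shortest normal cone proof that we know. It is obtained by stripping [3] and [5] to their essentials, and we regard it as folklore. One introduces the normal cones $N(x)$ and checks that they are closed, finite in number, and polar to the tangent cones, and that $d \in N(x)$ means $x \in E(d)$. With $d^* = -\nabla f(x^*)$, three steps remain.

1. Assuming (1.3), use the Moreau decomposition $u = P_{T(x)}(u) + P_{N(x)}(u)$ to produce $d_k \in N(x_k)$ with $d_k \to d^*$.
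2. If (1.4) fails, extract a subsequence on which $N(x_k)$ is a fixed cone not containing $d^*$, and contradict the closedness of that cone.
3. For the converse, use the Moreau decomposition to write $\|p_k\|$ as the distance from $-\nabla f(x_k)$ to $N(x_k)$, and bound this distance using $d^* \in N(x_k)$.

The preliminary checks correspond to Lemma 2.1. The three steps are replaced above by one application of (2.2) and the remark that a convergent sequence in a finite set is eventually constant. No second family of cones and no decomposition theorem is needed, and the two implications have the same proof.

The version of the theorem in terms of multipliers [3, Theorem 4.5] follows by the same computation as in [3], which we include for completeness.

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, let $\Omega$ be given by* (1.2), *and let*

$$\nabla f(x^*) = \sum_{j \in \mathcal{A}(x^*)} \lambda_j^* c_j, \qquad \lambda_j^* \ge 0.$$

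*Then* (1.3) *holds if and only if $\{j \in \mathcal{A}(x^*) : \lambda_j^* > 0\} \subset \mathcal{A}(x_k)$ for all large $k$.*

**Proof.** For $x \in \Omega$,

$$\langle \nabla f(x^*), x - x^*\rangle = \sum_{j \in \mathcal{A}(x^*)} \lambda_j^* \left(\langle c_j, x\rangle - \delta_j\right).$$

Each term is nonnegative, and all vanish at $x^*$. Hence $x \in E[-\nabla f(x^*)]$ if and only if every constraint with $\lambda_j^* > 0$ is active at $x$. Now apply Theorem 3.1. ■

The finiteness in Lemma 2.1 is what fails on a curved set. The following example is adapted from one in [3, Section 3].

**Example.** Let $\Omega$ be the unit disk in the Euclidean plane, let $f(\xi_1,\xi_2) = -\xi_2$, and let $x_k = (\sin\frac1k, \cos\frac1k)$ for $k \ge 1$. The limit $x^* = (0,1)$ is stationary and $E[-\nabla f(x^*)] = \{x^*\}$, so (1.4) fails. Since $T(x_k) = \{v : \langle x_k, v\rangle \le 0\}$, we have $\|p_k\| = \|q_k\| = \sin\frac1k$, so (1.3) holds. Here the frozen vectors tend to zero without ever vanishing.

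## 4 Thresholds

Lemma 2.1 shows that the nonzero values of the frozen projection stay away from zero. The size of this gap gives a quantitative form of Theorem 3.1.

**Definition.** For a polyhedral set $\Omega$ and $d \in \mathbb{R}^n$, the *gap* of $d$ is

$$\gamma(d) = \min\left\{\|P_{T(x)}(d)\| : x \in \Omega \setminus E(d)\right\},$$

with $\gamma(d) = \infty$ if $E(d) = \Omega$.

By Lemma 2.1, $\gamma(d) > 0$, and the minimum is attained when $E(d) \ne \Omega$. The positivity of this gap is known in dual form. Expressed through distances to normal cones, it is the sharpness property of polyhedra studied by Bui, Burachik, Nurminski, and Tam [1]. The modulus of identifiability of Lewis and Tian [6, Definition 2.3] is a local quantity of the same kind.

**Theorem 4.1** *Let $\Omega$ be polyhedral, and let $u, d \in \mathbb{R}^n$.*

1. *If $\|u - d\| < \gamma(d)/2$, then a point $x \in \Omega$ lies in $E(d)$ if and only if $\|P_{T(x)}(u)\| < \gamma(d)/2$.*
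2. *If $\|u - d\| < \gamma(d)$, then $E(u) \subset E(d)$. When $\gamma(d)$ is finite, this inclusion fails for some $u$ with $\|u - d\| = \gamma(d)$.*

**Proof.** Both claims are trivial if $E(d) = \Omega$, so assume that $\gamma(d)$ is finite. Lemma 2.1 and (2.2) give

$$\begin{aligned}
\|P_{T(x)}(u)\| &\le \|u - d\|, && x \in E(d),\\
\|P_{T(x)}(u)\| &\ge \gamma(d) - \|u - d\|, && x \in \Omega \setminus E(d).
\end{aligned}$$

These bounds prove the first claim. If $\|u - d\| < \gamma(d)$, the second bound shows that $P_{T(x)}(u) \neq 0$ outside $E(d)$, so $E(u) \subset E(d)$ by Lemma 2.1.

Finally, let $x \in \Omega \setminus E(d)$ attain $\gamma(d)$, and set $q = P_{T(x)}(d)$ and $u = d - q$. For every $w \in T(x)$, the convex cone $T(x)$ contains $q + w$, so (2.1) gives $\langle u, w\rangle \le 0$. Thus $x \in E(u) \setminus E(d)$, while $\|u - d\| = \gamma(d)$. ■

With $d = -\nabla f(x^*)$ and $u = -\nabla f(x)$, the first claim shows that one fixed threshold on the norm of the projected gradient decides membership in the exposed face for all feasible $x$ near $x^*$. The second claim implies that if $x_k \in E(d_k)$ and $d_k \to d$, then $x_k \in E(d)$ for all large $k$. This is the stability property [3, Theorem 3.4] on which the original proof rests, recovered here as a by-product.
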